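\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{float}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Baff}{\cB_{\mathrm{aff}}}
\newcommand{\finit}{f_{\mathrm{init}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\MC}{MC}
\DeclareMathOperator{\ECE}{ECE}
\DeclareMathOperator{\thin}{thin}
\DeclareMathOperator{\OPT}{OPT}
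\DeclareMathOperator{\Leb}{Leb}

\title{Tilted Feature Boosting for Multicalibration without Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature-augmented boosting postpones discretization to one last rounding step, and Globus-Harris and Livni Navon show by a one-dimensional example that this step cannot simply be dropped. We ask which feature distributions need it. We replace rounding by a \emph{tilt}: a small random linear function, drawn during training and added to the model. If the features have dimension $s>1$, then $O(\eps^{-2})$ rounds of tilted boosting give a deterministic, unrounded predictor whose expected multicalibration error, conditioned on its exact output, is at most $\eps$. Nothing is assumed about the labels or the initial model. For affine tests and this number of rounds, an augmented class of pseudodimension $O(\eps^{-1-3/(s-1)})$ suffices, and this is necessary up to one logarithmic factor. For an arbitrary feature distribution, we determine the best worst-case error achievable by boosting with any augmented class of finite pseudodimension and any random Lipschitz perturbation. It is exactly half the probability that a point is not an atom and has infinite mean inverse distance to the rest of the population.
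\end{abstract}

\section{Introduction}

A predictor $f$ is multicalibrated with respect to a class of tests $\cB$ \cite{hkrr} if
\[
\E\left[b(x)(y-f(x))\mid f(x)\right]\approx 0\qquad\text{for every } b\in\cB .
\]
The conditioning is on the number that the predictor reports. When $f$ has a continuous range, each level set typically has probability zero, and no finite sample can audit it. For this reason the standard algorithms \cite{hkrr,lsboost} keep their predictions on a grid.

Feature-augmented boosting \cite{mcgrad,haimovich,jin} removes the grid from training. Each round fits a model $a(x,f(x))$ that sees the current prediction as an extra input. Globus-Harris and Livni Navon \cite{source} prove that the result is multicalibrated after it has been rounded once. They also show that the unrounded result can be badly calibrated. In their example $x$ is uniform on $[0,1]$, the updates are linear on each bin, and the label probability oscillates too quickly for any update to follow. The boosted predictor is nearly injective, so conditioning on its output reveals $x$ and exposes the oscillation.

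This example uses the geometry of the line. In the plane, a level set of a linear score is a whole segment, along which oscillations can cancel. They will not cancel if the labels are aligned with the score, but one might hope that such an alignment is an accident which a small change of coefficients destroys. So we ask:

\begin{center}
\textit{For which feature distributions can a small random change of the model take the place of rounding?}
\end{center}

\subsection{Our results}

We study the boosting algorithm of \cite{source} with one change. Before the current model $g$ is passed to the oracle, it is replaced by
\[
f(x)=\clip\big(g(x)+\sigma\langle\theta,x\rangle\big),\qquad \theta\sim N(0,I).
\]
The vector $\theta$ becomes part of the model, so no randomness is used at prediction time. The algorithm outputs such an $f$ as it stands. Let $\mu$ be the distribution of the features.

\begin{itemize}
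\item If $\mu$ has dimension $s>1$, in the sense that $\Pr[|x-x'|\le r]=O(r^s)$ for independent $x,x'\sim\mu$, then no rounding is needed. With $O(\eps^{-2})$ rounds and updates that use
\[
K=O\big(\eps^{-1-3/(s-1)}\big)
\]
bins, the output has expected continuous multicalibration error at most $\eps$, for all labels and all initial models (Theorem~\ref{thm:dim}). Polynomially many samples suffice (Corollary~\ref{cor:sample}).

\item This exponent is tight. The analysis of \cite{source}, which rounds, uses $O(1/\eps)$ bins. With the same stopping threshold, the extra factor $\eps^{-3/(s-1)}$ must appear, up to a logarithm, in the pseudodimension of \emph{every} augmented class for which the tilted algorithm succeeds (Theorem~\ref{thm:price}).

\item For general $\mu$, define
\[
\thin(\mu)=\mu\Big\{x:\ \mu(\{x\})=0\ \text{ and }\int\frac{d\mu(x')}{|x-x'|}=\infty\Big\}.
\]
Optimize over all augmented classes of finite pseudodimension, all hyperparameters, and all laws of a random Lipschitz perturbation. The resulting minimax continuous multicalibration error is \emph{exactly} $\thin(\mu)/2$, and Gaussian linear tilts approach it (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
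\end{itemize}

Thus rounding can be replaced by a perturbation if and only if $\thin(\mu)=0$. This holds for every distribution with a density in two or more dimensions, and fails for every atomless distribution on a line. Our lower bounds concern this family of boosting algorithms, run from a worst-case initial model. They do not apply to a learner that is free to round.

\subsection{Related works}

The closest work is \cite{source}, from which we take the algorithmic framework, the continuous error measure, and the argument that a stalled squared-loss oracle certifies binned multicalibration (see also \cite{lsboost}). The guarantee of Jin et al.~\cite{jin} likewise concerns a discretized copy of the boosted model. Haimovich et al.~\cite{haimovich} bound the correlations of the unrounded model's residual with a finite family of augmented tests, which does not control its exact level sets. The sample-optimal deterministic predictors of Noarov and Roth \cite{noarov} have finite range.

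Gupta, Podkopaev and Ramdas \cite{gupta} show that injective recalibration maps cannot give distribution-free calibration. Apart from binning, there are two established ways to control exact level sets. One assumes that the calibration curve is smooth \cite{tcal}, which is an assumption about the labels. The other adds fresh noise to each prediction \cite{chidambaram,ciosek,smooth}, which makes the predictor randomized. Our condition involves only the unlabeled features, and our predictor is deterministic.

Our tools come from geometric measure theory. The second-moment calculation in Lemma~\ref{lem:fourier} adapts Kaufman's proof \cite{kaufman} of Marstrand's projection theorem; see \cite{ps,hk} for smoothness of projections and for random linear perturbations of nonlinear maps. The initial model in Section~\ref{sec:lower} is modeled on the random sticky Kakeya sets of Bateman and Katz \cite{bk}. Its analysis follows the link between percolation and capacity found by Lyons \cite{lyons}, and the comparison of tree and Euclidean energies in \cite{pp}. We prove the versions we need.

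\section{Preliminaries}

Features lie in the closed unit ball $\cX\subset\R^q$, with Euclidean norm $|\cdot|$, and labels lie in $[0,1]$. A distribution $\cD$ has feature marginal $\mu$ and regression function $p(x)=\E[y\mid x]$. All functions are Borel, and $\|\cdot\|_1,\|\cdot\|_2$ are the norms of $L^1(\mu),L^2(\mu)$. The squared loss $L(f)=\E_\cD[(f(x)-y)^2]$ equals $\|f-p\|_2^2$ plus a constant. We write $\clip$ for projection onto $[0,1]$, which never increases $L$. On $[0,1]$-valued predictors, $L$ is $2$-Lipschitz for $\|\cdot\|_1$. From now on, averages over features are written as integrals, and $\E$ refers to the remaining randomness.

Let $\cC_K$ be the set of functions $[0,1]\to[-1,1]$ that are constant on each of the $K\ge2$ bins $[0,\frac1K),\dots,[\frac{K-1}K,1]$. For $h:\cX\to[0,1]$, define the seminorms
\[
[w]_h=\sup_{c:[0,1]\to[-1,1]}\int w\,c(h)\,d\mu,
\qquad
[w]_{h,K}=\sup_{c\in\cC_K}\int w\,c(h)\,d\mu .
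\]
The first is the total variation of the image of the signed measure $w\mu$ under $h$. Clearly $[w]_{h,K}\le[w]_h\le\|w\|_1$.

\begin{definition}[Continuous and binned error]
A test class $\cB$ is a set of functions $\cX\to[-1,1]$. For $f:\cX\to[0,1]$, let
\[
\MC(f;\cB)=\sup_{b\in\cB}\,[b(p-f)]_f,\qquad
\MC_K(f;\cB)=\sup_{b\in\cB}\,[b(p-f)]_{f,K},\qquad
\ECE(f)=[p-f]_f .
\]
\end{definition}

All three are at most $1$. The first and third are the continuous errors of \cite[Section 6]{source}.

\begin{definition}[Width]
A test class has width at most $\Lambda$ if there is a map $\psi$ from $\cX$ to a Euclidean space, with $|\psi(x)|^2\le\Lambda$, such that every test has the form $b(x)=\langle v_b,\psi(x)\rangle$ with $|v_b|\le1$.
\end{definition}

The affine class $\Baff=\{v_0+\langle v,x\rangle:|v_0|+|v|\le1\}$ has width at most $2$. Adding $k$ arbitrary tests, such as group indicators, increases the width by at most $k$.

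\begin{definition}[Augmented classes and oracles \cite{source}]
An augmented class $\cA$ is a set of maps $a:\cX\times[0,1]\to\R$. Put $\cA[f]=\{x\mapsto\clip a(x,f(x)):a\in\cA\}$. A $\tau$-approximate oracle, given $f$, returns a member of $\cA[f]$ whose loss is within $\tau$ of the infimum over $\cA[f]$.
\end{definition}

Our upper bounds use the additive factorized updates
\[
\cA(\cB,K)=\{(x,u)\mapsto u+b(x)c(u):\ b\in\cB,\ c\in\cC_K\}.
\]
If $\cB$ spans a space of dimension $k$, this class lies in a translate of a vector space of dimension $kK$, so its pseudodimension is at most $kK$. The pseudodimension of $\cA[f]$ never exceeds that of $\cA$. The textbook results we use are stated in Appendix~\ref{app}.

\section{Tilted Feature Boosting}

The algorithm takes a law $\Xi$ on Lipschitz functions $\cX\to\R$. The \emph{Gaussian tilt of scale $\sigma$} is the law of $x\mapsto\sigma\langle\theta,x\rangle$ for $\theta\sim N(0,I_q)$. Our tilts will be much larger than a bin, so they change the level sets substantially. We therefore audit each model after tilting it.

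\begin{algorithm}[H]
\begin{algorithmic}
\STATE {\bf Input:} augmented class $\cA$ with a $\tau$-approximate oracle, initial model $\finit$, threshold $\alpha\in(0,1)$, number of candidates $m$, law $\Xi$.
\STATE Let $g=\clip(\finit)$.
\LOOP
\STATE Draw $\xi_1,\dots,\xi_m\sim\Xi$ independently, and form the candidates $f_j=\clip(g+\xi_j)$.
\STATE Let $g_j\in\cA[f_j]$ be the oracle's answer on $f_j$, for each $j$.
\IF{$L(g_j)\le L(g)-\alpha$ for some $j$}
\STATE Replace $g$ by the first such $g_j$.
\ELSE
\STATE {\bf Output} $f_J$ for a uniformly random $J\in\{1,\dots,m\}$, and halt.
\ENDIF
\ENDLOOP
\end{algorithmic}
\caption{Tilted feature boosting}
\label{alg}
\end{algorithm}

With $m=1$ and $\xi\equiv0$, this is FeatureBoost of \cite{source} with its threshold renamed. The purpose of taking $m>1$ is to keep the stopping rule from favoring unlucky tilts.

\begin{lemma}[The algorithm halts at a typical tilt]\label{lem:halt}
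Algorithm~\ref{alg} runs for at most $T=\lfloor1/\alpha\rfloor+1$ rounds. Suppose $Z(g,\xi)\in[0,1]$ satisfies $\E_{\xi\sim\Xi}Z(g,\xi)\le z$ for every $g$. Then the pair $(g,\xi_J)$ that defines the output satisfies $\E Z(g,\xi_J)\le2z+(\ln T)/m$.
\end{lemma}

\begin{proof}
The loss lies in $[0,1]$ and falls by at least $\alpha$ in every round but the last. Let $S_t=\sum_jZ(g,\xi_j)$ in round $t$, with $S_t=0$ if that round is not reached. Conditioning on the past and using $e^u\le1+2u$ on $[0,1]$ gives $\E e^{S_t}\le e^{2mz}$. Since $J$ is uniform, Jensen's inequality gives
\[
m\,\E Z(g,\xi_J)\le\E\max_tS_t\le\ln\sum_{t\le T}\E e^{S_t}\le2mz+\ln T. \qedhere
\]
\end{proof}

\section{Analysis for Gaussian Tilts}

The feature distribution enters the analysis through one quantity. For a Borel set $G\subseteq\cX$, let
\[
\cE_G(\sigma,K)=\int_G\int_G\ \sum_{n\in\mathbb Z,\ |n|>K/2\pi}e^{-2\pi^2n^2\sigma^2|x-x'|^2}\,d\mu(x)\,d\mu(x').
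\]

\begin{theorem}\label{thm:general}
Let $\cB_0$ be a test class of width at most $\Lambda$ whose members vanish outside $G$. Let $\cB\supseteq\cB_0\cup\Baff$ be a test class, and let $\cA\supseteq\cA(\cB,K)$. Let $f$ be the output of Algorithm~\ref{alg} with the Gaussian tilt of scale $\sigma$. Then each of $\E\MC(f;\cB_0)$, $\E\MC_K(f;\cB)$ and $\E L(f)-L(\finit)$ is at most
\[
\beta=16\sqrt{\alpha+\tau}+54\sigma+\frac{12}K+6\sqrt{\Lambda\,\cE_G(\sigma,K)}+\frac{\ln T}m .
\]
\end{theorem}

For the next three lemmas, work under these hypotheses and fix $g:\cX\to[0,1]$. Put
\[
f=\clip(g+\sigma\langle\theta,\cdot\rangle),\qquad
h=(g+\sigma\langle\theta,\cdot\rangle)\bmod1,\qquad
v=\int x\,(p-g)\,d\mu .
\]
Let $W=\sigma\|\langle\theta,\cdot\rangle\|_2$ and $V=\sigma|\langle\theta,v\rangle|/|v|$, with $V=0$ if $v=0$. Then $\|f-g\|_1\le W$, and $\E W,\E V\le\sigma$. Finally, write $M=\MC_K(f;\cB)$.

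We first check that a rejected candidate has small binned error.

\begin{lemma}\label{lem:binned}
If the oracle's answer on $f$ has loss greater than $L(g)-\alpha$, then $M\le\sqrt{\alpha+\tau}+W+2V$.
\end{lemma}

\begin{proof}
For $b\in\cB$ and $c\in\cC_K$, let $\eta=\int b\,c(f)(p-f)\,d\mu$. Then $\eta c\in\cC_K$, and $L(f+\eta b\,c(f))\le L(f)-\eta^2$. Hence the oracle's answer has loss at most $L(f)-M^2+\tau$, and so $M^2\le\alpha+\tau+L(f)-L(g)$.

Expanding the loss of the unclipped tilt gives $L(f)-L(g)\le W^2+2V|v|$. Since $\cB$ contains the linear functions of norm one, $|v|\le M+\|f-g\|_1\le M+W$. Therefore $M^2\le\alpha+\tau+W^2+2V(M+W)$, which rearranges to $(M-V)^2\le\alpha+\tau+(W+V)^2$.
\end{proof}

Next we show that little error can hide inside the bins. This is easiest to see when the score is wrapped around a circle instead of clipped.

\begin{lemma}\label{lem:fourier}
There is $R=R(g,\theta)\in[0,\infty]$ with $\E R^2\le\Lambda\,\cE_G(\sigma,K)$ such that, for all $b\in\cB_0$,
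\[
[b(p-g)]_h\le2\,[b(p-g)]_{h,K}+3R .
\]
\end{lemma}

\begin{proof}
Let $\psi$ witness the width of $\cB_0$, and define
\[
\Psi_n=\int_G\psi\,(p-g)\,e^{-2\pi inh}\,d\mu,\qquad R^2=\sum_{|n|>K/2\pi}|\Psi_n|^2 .
\]
Write $|\Psi_n|^2$ as a double integral over $G\times G$. The only factor that depends on $\theta$ is $e^{-2\pi in\sigma\langle\theta,x-x'\rangle}$, whose mean is $e^{-2\pi^2n^2\sigma^2|x-x'|^2}$. The product of the other factors has modulus at most $\Lambda$, whatever $p$ and $g$ are. This proves the bound on $\E R^2$.

Suppose $R<\infty$ and fix $b\in\cB_0$. The image of $b(p-g)\mu$ under $h$ has Fourier coefficients $\langle v_b,\Psi_n\rangle$. It therefore has a density $\varphi=P+P^\perp$ on $[0,1)$, where $P$ is a trigonometric polynomial of degree at most $K/2\pi$ and
\[
\|P^\perp\|_{L^1[0,1]}\le\|P^\perp\|_{L^2[0,1]}\le R .
\]
In the rest of this proof, norms are those of $L^1[0,1]$. Let $\Pi$ replace a function by its average on each bin. Then $[b(p-g)]_h=\|\varphi\|$ and $[b(p-g)]_{h,K}=\|\Pi\varphi\|$.

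On a bin $S$ we have $\int_S|P-\Pi P|\le K\int_S\int_S|P(t)-P(t')|\,dt\,dt'\le\frac1{2K}\int_S|P'|$. Bernstein's inequality gives $\|P'\|\le K\|P\|$, so $\|P-\Pi P\|\le\frac12\|P\|$. Thus $\|P\|\le2\|\Pi P\|\le2\|\Pi\varphi\|+2R$, and $\|\varphi\|\le\|P\|+R$ finishes the proof.
\end{proof}

Wrapping and clipping differ only where the prediction is $0$ or $1$. There the residual has a fixed sign, so the bins already detect it.

\begin{lemma}\label{lem:clip}
$\MC(f;\cB_0)\le8M+6/K+3W+3R$.
\end{lemma}

\begin{proof}
Let $\omega=\int_{\{f\in\{0,1\}\}}|p-f|\,d\mu$. If $S$ is the first bin, then
\[
\int_{\{f=0\}}p\,d\mu\le\int_{\{f\in S\}}p\,d\mu\le\Big|\int_{\{f\in S\}}(p-f)\,d\mu\Big|+\frac{\mu(f\in S)}K .
\]
The symmetric bound holds in the last bin. Since $1\in\cB$, it follows that $\omega\le M+1/K$.

We have $f=h$ wherever $0<f<1$. Hence, for any $b$ and $c$ bounded by $1$, the integrals of $b(p-f)c(f)$ and $b(p-g)c(h)$ differ by at most $W+2\omega$. Applying this on both sides of Lemma~\ref{lem:fourier} gives $[b(p-f)]_f\le2M+3(W+2\omega)+3R$ for $b\in\cB_0$.
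\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $Z=\min\{1,\ 8\sqrt{\alpha+\tau}+11W+16V+6/K+3R\}$. Lemmas~\ref{lem:binned} and~\ref{lem:clip} show that $\MC_K(f;\cB)$ and $\MC(f;\cB_0)$ are at most $Z$ for every candidate in the last round. Also $L(f)-L(\finit)\le L(f)-L(g)\le\min\{1,2W\}\le Z$. For each fixed $g$,
\[
\E Z\le8\sqrt{\alpha+\tau}+27\sigma+6/K+3\sqrt{\Lambda\,\cE_G(\sigma,K)} .
\]
Now apply Lemma~\ref{lem:halt}.
\end{proof}

\section{Geometry of the Features and Calibration Guarantees}

It remains to understand when $\cE_G$ is small. We begin with a condition that gives a rate, and then treat all distributions.

\subsection{When the features have dimension $s>1$, polynomially many bins suffice}

\begin{theorem}\label{thm:dim}
Suppose that $s>1$, $A\ge1$ and $(\mu\times\mu)\{|x-x'|\le r\}\le Ar^s$ for all $r>0$. Let $\cB\supseteq\Baff$ have width at most $\Lambda$, and let $\eps\in(0,\frac12)$. There are parameters
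\[
\alpha=\tau=\Theta(\eps^2),\quad\sigma=\Theta(\eps),\quad m=\Theta\big(\eps^{-1}\log(1/\eps)\big),\quad
K=O_s\big((\Lambda A)^{1/(s-1)}\,\eps^{-1-3/(s-1)}\big)
\]
for which Algorithm~\ref{alg}, run with $\cA(\cB,K)$ and the Gaussian tilt, satisfies
\[
\E\MC(f;\cB)\le\eps\qquad\text{and}\qquad\E L(f)\le L(\finit)+\eps
\]
for every $\finit$ and every $\cD$ with marginal $\mu$.
\end{theorem}

\begin{proof}
For $t>0$,
\[
\iint e^{-t|x-x'|^2}\,d\mu\,d\mu=\int_0^\infty e^{-u}\,(\mu\times\mu)\{t|x-x'|^2\le u\}\,du\le A\,\Gamma(1+s/2)\,t^{-s/2}.
\]
Take $t=2\pi^2n^2\sigma^2$ and sum over $|n|>K/2\pi$. Because $s>1$, this gives $\cE_\cX(\sigma,K)=O_s(A\sigma^{-s}K^{1-s})$. Apply Theorem~\ref{thm:general} with $G=\cX$ and $\cB_0=\cB$. With suitable constants, the stated parameters make each of the five terms of $\beta$ at most $\eps/5$.
\end{proof}

\begin{remark}
The ambient dimension $q$ does not appear in these parameters, and the learner needs to know only $s$ and $A$ about $\mu$. The algorithm also performs no hidden rounding. Two distinct points receive the same tilted score with probability zero. So, for atomless $\mu$, the law of $f(x)$ almost surely has no atoms in $(0,1)$.
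\end{remark}

\subsection{When the features are arbitrary, the error is at most half the thin mass}

\begin{definition}[Thin points]
For a finite measure $\nu$, let $U^\nu(x)=\int|x-x'|^{-1}\,d\nu(x')$. A point $x$ is thin if $\mu(\{x\})=0$ and $U^\mu(x)=\infty$. We write $\thin(\mu)$ for the $\mu$-measure of the set of thin points.
\end{definition}

If $q\ge2$, then $U^\mu$ is Lebesgue integrable on $\cX$, so every $\mu$ with a density has $\thin(\mu)=0$. Other cases can be read from the identity $U^\mu(x)=\int_0^\infty\mu(B(x,r))\,r^{-2}\,dr$. On a line, $\liminf_{r\to0}\mu(B(x,r))/r>0$ for $\mu$-almost every $x$, so atomless distributions have $\thin(\mu)=1$. Dimension alone does not decide the matter. If $\mu(B(x,r))\asymp r/\log^a(1/r)$ on the support as $r\to0$, then $\thin(\mu)$ is $1$ for $a\le1$ and $0$ for $a>1$.

\begin{definition}[Minimax error without rounding]
Fix $\mu$ and a test class $\cB$ of finite pseudodimension with $1\in\cB$. A configuration of Algorithm~\ref{alg} consists of an augmented class of finite pseudodimension, an oracle for it, parameters $\alpha,\tau,m$, and a law $\Xi$ on Lipschitz functions. Let
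\[
\OPT(\mu,\cB)=\inf_{\text{configurations}}\ \sup_{\finit,\,\cD}\ \E\MC(f;\cB),
\]
where $\cD$ ranges over distributions with marginal $\mu$ and $f$ is the output.
\end{definition}

\begin{theorem}\label{thm:upper}
$\OPT(\mu,\cB)\le\thin(\mu)/2$, even if only Gaussian tilts and classes of the form $\cA(\cB',K)$ are allowed.
\end{theorem}

\begin{proof}
Fix $\gamma>0$. Choose a finite set $F$ of atoms and a set $G=\{U^\mu\le j\}$, both large enough that $H=\cX\setminus(F\cup G)$ has $\mu(H)\le\thin(\mu)+\gamma$. Since $\sum_{n\ne0}e^{-2\pi^2n^2t^2}\le1/t$, the integrand defining $\cE_G(\sigma,K)$ is at most $1/(\sigma|x-x'|)$. This has integral at most $j/\sigma$ over $G\times G$. By dominated convergence, $\cE_G(\sigma,K)\to0$ as $K\to\infty$, for each $\sigma>0$.

Take a finite $\gamma$-net of $\cB$ in $L^1(\mu)$, and let $\cB_0$ consist of its members multiplied by $\1_G$. Let $\cB'$ consist of $\Baff$, $\cB_0$, $\1_H$, and all functions that are $\pm1$-valued on $F$ and zero elsewhere. Its span has finite dimension. Apply Theorem~\ref{thm:general} to $\cB_0$ and $\cB'$, choosing first $\alpha,\tau,\sigma,m$ and then $K$ so that $\beta\le\gamma$.

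Write $M=\MC_K(f;\cB')$. Testing with the sign of $p-f$ on $F$ gives $\int_F|p-f|\,d\mu\le M$. On $H$ we use
\[
|p-f|\le p(1-f)+f(1-p)=2f(1-f)+(1-2f)(p-f).
\]
The function $u\mapsto1-2u$ is uniformly within $1/K$ of a member of $\cC_K$. Hence $\int_H|p-f|\,d\mu\le\mu(H)/2+M+1/K$. Splitting each test over $G$, $F$ and $H$ gives
\[
\MC(f;\cB)\le\MC(f;\cB_0)+\gamma+2M+\frac1K+\frac{\mu(H)}2 .
\]
The expectation of the right side is at most $\thin(\mu)/2+6\gamma$.
\end{proof}

\section{Necessity of Discretization on Thin Features}\label{sec:lower}

We now show that no configuration does better. Together with Theorem~\ref{thm:upper}, this gives $\OPT(\mu,\cB)=\thin(\mu)/2$.

\begin{theorem}\label{thm:lower}
For every configuration, $\sup_{\finit,\cD}\E\ECE(f)\ge\thin(\mu)/2$, where $\cD$ ranges over distributions with marginal $\mu$ and binary labels.
\end{theorem}

We will build a nearly constant initial model whose value identifies a thin point, and continues to do so after a random Lipschitz function is added. We then choose labels that oscillate too finely for the oracle. The first ingredient is a classical fact of potential theory. The \emph{energy} of a finite measure $\nu$ is $\int U^\nu\,d\nu$.

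\begin{lemma}\label{lem:polar}
A compact set $E$ of thin points carries no nonzero measure of finite energy.
\end{lemma}

\begin{proof}
Suppose $\nu$ is such a measure. For some $j$, the set $S=\{x\in E:U^\nu(x)\le j\}$ has positive $\nu$-measure. It is compact because $U^\nu$ is lower semicontinuous. Let $\nu'=\nu|_S$. Given any $x$, a nearest point $x^*\in S$ satisfies $|x^*-x'|\le2|x-x'|$ for all $x'\in S$. So $U^{\nu'}\le2j$ everywhere. But then $\infty=\int U^\mu\,d\nu'=\int U^{\nu'}\,d\mu\le2j$.
\end{proof}

Let $\cQ_n$ be the grid of half-open cubes of side $4^{-n}$, and let $Q_n(x)$ be the cube that contains $x$. Each cube has $D=4^q$ children.

\begin{lemma}[A model that Lipschitz perturbations cannot mix]\label{lem:sticky}
Let $E$ be a compact set of thin points, and let $\lambda,\gamma>0$. There are an integer $n_0$ and a random function $\phi:\cX\to[0,\gamma]$ with the following property. For each fixed $\lambda$-Lipschitz $\xi$ and each $n\ge n_0$, the images under $\phi+\xi$ of the measures $\mu|_{E\cap Q}$, $Q\in\cQ_n$, are almost surely mutually singular.
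\end{lemma}

\begin{proof}
Put $\ell_n=24\lambda\sqrt q\,4^{-n}$, and choose $n_0$ with $\sum_{n\ge n_0}\ell_n\le\gamma$. For $n\ge n_0$ and $Q\in\cQ_n$, draw independent shifts $t_Q$ uniformly from $[0,\ell_n]$. Define
\[
\phi(x)=\sum_{n\ge n_0}t_{Q_n(x)} .
\]
Fix $\xi$. For $Q\in\cQ_n$, let $Y_Q$ be the closure of the set $\{\xi(x)+\sum_{k>n}t_{Q_k(x)}:x\in E\cap Q\}$, and let $z_Q=\E\Leb(Y_Q)$. We first show that $z_Q=0$. Below, $Q'$ and $Q''$ range over the children of $Q$, and $\bar z_Q=\sum_{Q'}z_{Q'}$.

\paragraph{Siblings overlap.}
We have $Y_Q=\bigcup_{Q'}(Y_{Q'}+t_{Q'})$, where the sets $Y_{Q'}$ and the shifts $t_{Q'}$ are all independent. The sets $Y_{Q'}$ lie in a common interval of length
\begin{equation}\label{eq:length}
\lambda\sqrt q\,4^{-n}+\sum_{k>n+1}\ell_k=\frac{\ell_{n+1}}6+\frac{\ell_{n+1}}3=\frac{\ell_{n+1}}2 .
\end{equation}
For $Q'\ne Q''$, the density $\varphi$ of $t_{Q''}-t_{Q'}$ is at least $1/(2\ell_{n+1})$ on $[-\ell_{n+1}/2,\ell_{n+1}/2]$. Therefore
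\[
\E\Leb\big((Y_{Q'}+t_{Q'})\cap(Y_{Q''}+t_{Q''})\big)
=\E\int_{Y_{Q'}}\int_{Y_{Q''}}\varphi(u-u')\,du'\,du\ge\frac{z_{Q'}z_{Q''}}{2\ell_{n+1}} .
\]
A point covered by $k\ge1$ of the shifted sets is overcounted $k-1\ge k(k-1)/D$ times in the sum of their measures. Summing over ordered pairs gives
\begin{equation}\label{eq:overlap}
\bar z_Q-z_Q\ge\frac1{2D\ell_{n+1}}\sum_{Q'\ne Q''}z_{Q'}z_{Q''} .
\end{equation}

\paragraph{A positive $z_Q$ gives a measure of finite energy.}
Suppose $z_{Q_0}>0$ for some cube $Q_0$ of level at least $n_0$, and consider only $Q_0$ and its descendants. Set $\kappa_{Q_0}=1$. Give every child of $Q$ the weight $\kappa_{Q'}=\kappa_Qz_Q/\bar z_Q$, or $0$ if $\bar z_Q=0$. The weights do not increase along a branch. The masses $\nu_Q=\kappa_Qz_Q$ satisfy $\nu_Q=\sum_{Q'}\nu_{Q'}$.

Write $\kappa=\kappa_Q$, and $\kappa'$ for the common weight of its children. By \eqref{eq:overlap},
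\[
\frac1{2D\ell_{n+1}}\sum_{Q'\ne Q''}\nu_{Q'}\nu_{Q''}
\le\kappa'^2(\bar z_Q-z_Q)=\kappa'z_Q(\kappa-\kappa')
\le\nu_Q(\kappa-\kappa')=\kappa_Q\nu_Q-\sum_{Q'}\kappa_{Q'}\nu_{Q'} .
\]
Summed over all cubes, the right side telescopes to at most $z_{Q_0}$. With $e_n=\sum_{Q\in\cQ_n}\nu_Q^2$, this says that $\sum_n4^n(e_n-e_{n+1})<\infty$. By \eqref{eq:length}, $\nu_Q\le z_Q\le\ell_n$ for proper descendants $Q\in\cQ_n$, so $e_n\to0$. Hence $e_n=\sum_{k\ge n}(e_k-e_{k+1})$, and exchanging the order of summation gives $\sum_n4^ne_n<\infty$.

The masses $\nu_Q$ define a measure on infinite nested sequences of cubes. Every cube of positive mass meets $E$, so almost every sequence converges to a point of the compact set $E$. Let $\nu$ be the image measure on $E$, which has total mass $z_{Q_0}>0$. If two limit points are within $4^{-n}$ of each other, then so are their level-$n$ cubes. At most $5^q$ cubes are that close to a given one. Using $2\nu_Q\nu_{\tilde Q}\le\nu_Q^2+\nu_{\tilde Q}^2$, we obtain
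\[
(\nu\times\nu)\{|x-x'|\le4^{-n}\}\le5^qe_n .
\]
Since $\sum_n4^ne_n<\infty$, the measure $\nu$ has finite energy. This contradicts Lemma~\ref{lem:polar}, so every $z_Q$ is zero.

\paragraph{Mutual singularity.}
Let $Q,\tilde Q\in\cQ_n$ be distinct. The map $\phi+\xi$ sends $E\cap Q$ into a translate $Y$ of $Y_Q$, which is almost surely Lebesgue null and does not depend on $t_{\tilde Q}$. For $x\in\tilde Q$, the value $\phi(x)+\xi(x)$ has a density conditionally on all shifts other than $t_{\tilde Q}$. So it lies in $Y$ with probability zero. By Fubini's theorem, the image of $\mu|_{E\cap\tilde Q}$ almost surely gives no mass to $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $0<\gamma<\alpha/4$. Choose a compact set $E$ of thin points with $\mu(E)\ge\thin(\mu)-\gamma$. Choose $\lambda$ so that $\xi\sim\Xi$ is $\lambda$-Lipschitz with probability at least $1-\gamma$. By Fubini's theorem, we can fix a realization of $\phi$ such that, with probability at least $1-\gamma$ over $\xi$, the singularity in Lemma~\ref{lem:sticky} holds for all $n\ge n_0$. Call such $\xi$ good.

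For a large $n$, draw independent uniform signs $\zeta_Q$, and take
\[
\finit=g=\tfrac12+\phi,\qquad p=\tfrac12+\rho,\qquad\rho=\tfrac12\sum_{Q\in\cQ_n}\zeta_Q\1_{E\cap Q},\qquad y\sim\mathrm{Ber}(p(x)).
\]

\paragraph{The algorithm halts at once.}
Since $\mu|_E$ has no atoms, $\delta_n=\max_{Q\in\cQ_n}\mu(E\cap Q)$ tends to zero. Condition on the first-round candidates $f_j$, which are independent of the signs. By Theorem~\ref{thm:haussler}, $\bigcup_j\cA[f_j]$ has an $\alpha/4$-net in $L^1(\mu)$ whose size is bounded in terms of the configuration alone. If an update is accepted, some $a$ in this net satisfies
\[
\frac\alpha2\le L(g)-L(a)=\|g-\tfrac12\|_2^2-\|a-\tfrac12\|_2^2+2\int(a-g)\rho\,d\mu\le\frac\alpha4+2\int(a-g)\rho\,d\mu .
\]
The last term has mean zero and variance at most $\delta_n$. By Chebyshev's inequality and a union bound, the algorithm halts in its first round with probability $1-o(1)$ as $n\to\infty$.

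\paragraph{The candidates are miscalibrated.}
Let $f=\clip(g+\xi)$ for a good $\xi$. Choose disjoint Borel sets $B_Q\subset\R$, not depending on the signs, that carry the images of the measures $\mu|_{E\cap Q}$ under $g+\xi$. Define $c(0)=1$, $c(1)=-1$, and $c=\sum_Q\zeta_Q\1_{B_Q}$ on $(0,1)$. Averaging over the signs,
\begin{align*}
\E\ECE(f)&\ge\E\int(\tfrac12-f)\,c(f)\,d\mu+\E\int\rho\,c(f)\,d\mu\\
&=\tfrac12\,\mu(f\in\{0,1\})+\tfrac12\,\mu(E\cap\{0<f<1\})\ \ge\ \tfrac12\,\mu(E).
\end{align*}
We may draw the index $J$ in advance. The output then equals the first-round candidate $f_J$ with probability $1-o(1)$. Its expected calibration error is thus at least $(1-\gamma)\mu(E)/2-o(1)$, and the same holds for some fixed choice of signs. Let $n\to\infty$ and then $\gamma\to0$.
\end{proof}

\begin{remark}
The initial model can be taken to be a finite decision tree. Truncations of the series for $\phi$ are such trees, and they converge uniformly. The halting estimate holds uniformly over them. Moreover, $\ECE$ is lower semicontinuous under uniform convergence, because its supremum may be restricted to continuous $c$. So, for fixed $n$, Fatou's lemma transfers the bound to deep truncations.
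\end{remark}

\begin{remark}
Some perturbation is needed in every dimension. If $\xi\equiv0$ and $\mu$ is atomless, the same proof works with $E=\cX$ and any injective Borel $\phi:\cX\to[0,\gamma]$. Thus unrounded FeatureBoost has worst-case calibration error at least $1/2$, with any oracle and any augmented class of finite pseudodimension.
\end{remark}

\subsection{The expressiveness needed in dimension $s>1$}

We now return to the rate in Theorem~\ref{thm:dim}. Call $\mu$ \emph{$s$-regular} if there is $A\ge1$ such that $A^{-1}r^s\le\mu(B(x,r))\le Ar^s$ for all $x$ in its support and all $0<r\le2$. Such measures satisfy the hypothesis of that theorem. The uniform distribution on $\cX$ is $q$-regular.

\begin{theorem}\label{thm:price}
Let $\mu$ be $s$-regular with $s>1$. There are $c_0,\eps_0>0$, depending only on $\mu$, such that the following holds for $0<\eps\le\eps_0$. Run Algorithm~\ref{alg} with an augmented class of pseudodimension at most $d$, where $d\ge1$, with any oracle, and with a Gaussian tilt of any scale. If $\E\ECE(f)\le\eps$ for all initial models and all binary labels, then
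\[
d\ln(2/\alpha)+\ln(m/\eps)\ge c_0\,\alpha\,\eps^{-3s/(s-1)} .
\]
In particular, if $\alpha=\Theta(\eps^2)$ and $m\le\mathrm{poly}(1/\eps)$, then $d=\Omega\big(\eps^{-1-3/(s-1)}/\log(1/\eps)\big)$.
\end{theorem}

For comparison, Theorem~\ref{thm:dim} with $\cB=\Baff$ has $d\le(q+1)K=O(\eps^{-1-3/(s-1)})$.

\begin{proof}
All constants in this proof depend only on $\mu$, and we take $\eps$ sufficiently small.

\paragraph{The tilt is small.}
Take $\finit=p=1/2$. No update is accepted, so
\[
\eps\ge\E\int\min\{\tfrac12,\sigma|\langle\theta,x\rangle|\}\,d\mu\ge\min\{\sigma,1\}\ \E\int\min\{\tfrac12,|\langle\theta,x\rangle|\}\,d\mu .
\]
The last expectation is a positive constant, so $\sigma\le C_1\eps$. Put $\lambda=2\sqrt q\,C_1\eps\le1/4$. By Markov's inequality, $\sigma|\theta|\le\lambda$ with probability at least $3/4$.

\paragraph{The instance.}
Define $r$ by $r^{s-1}=C_2\eps^3$, where $C_2$ is chosen below. Partition the support of $\mu$ into the Voronoi cells $Q_1,\dots,Q_n$ of a maximal $r$-separated subset. Each cell has diameter at most $2r$ and mass between $A^{-1}(r/3)^s$ and $Ar^s$, so $n=\Theta(r^{-s})$. Draw independent $u_i$ uniformly from $[\frac14,\frac34]$, and independent uniform signs $\zeta_i$. On $Q_i$, set
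\[
\finit=g=u_i,\qquad p=u_i+\zeta_i/4 .
\]

\paragraph{The candidates are miscalibrated.}
Fix $\theta$ with $\sigma|\theta|\le\lambda$, and let $f=g+\sigma\langle\theta,\cdot\rangle$, which needs no clipping. Partition $\R$ into half-open intervals $I$ of length $\ell=2\lambda r$. The set $f(Q_i)$ has diameter at most $\ell$, so some interval receives at least half the mass of $Q_i$. Call the leftmost such interval $I_i$. The $I_i$ are independent, and $\Pr[I_i=I]\le4\ell$ for every $I$. Hence the counts $N_I=\#\{i:I_i=I\}$ satisfy $\E\sum_IN_I^2\le n+4\ell n^2$.

H\"older's inequality gives $\sum_I\sqrt{N_I}\ge n^{3/2}(\sum_IN_I^2)^{-1/2}$. Using Khintchine's inequality for the signs and then Jensen's inequality,
\begin{align*}
\E\,[p-g]_f&\ge\frac14\,\E\sum_I\Big|\sum_i\zeta_i\,\mu(Q_i\cap f^{-1}(I))\Big|
\ge c_1r^s\,\E\sum_I\sqrt{N_I}\\
&\ge\frac{c_1r^sn}{\sqrt{1+4\ell n}}\ge\frac{c_2}{\sqrt{1+\eps r^{1-s}}} .
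\end{align*}
Here $c_1,c_2$ do not depend on $C_2$. The last expression is at least $c_2\eps\sqrt{C_2/2}$ once $C_2\eps^2\le1$. Choose $C_2$ to make this at least $\lambda+4\eps$. Since $\ECE(f)\ge[p-g]_f-\lambda$, averaging over $\theta$ shows that each first-round candidate has expected calibration error at least $3\eps$.

\paragraph{The oracle must find an update.}
By assumption the output has expected error at most $\eps$. So some first-round update is accepted with probability at least $2\eps$. To bound this probability from above, condition on the $u_i$ and the tilts. For a fixed predictor $a$, with $\delta=a-g$,
\[
L(g)-L(a)=\frac12\sum_i\zeta_i\int_{Q_i}\delta\,d\mu-\|\delta\|_2^2,
\qquad
\sum_i\Big(\int_{Q_i}\delta\,d\mu\Big)^2\le Ar^s\|\delta\|_2^2 .
\]
Since $(\|\delta\|_2^2+\alpha/2)^2\ge2\alpha\|\delta\|_2^2$, Hoeffding's inequality gives $\Pr[L(g)-L(a)\ge\alpha/2]\le e^{-4\alpha/(Ar^s)}$. A union bound over $\alpha/4$-nets of the $m$ classes $\cA[f_j]$, using Theorem~\ref{thm:haussler}, yields
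\[
2\eps\le m\,e(d+1)(8e/\alpha)^d\,e^{-4\alpha/(Ar^s)} .
\]
Take logarithms and substitute $r^{-s}=(C_2\eps^3)^{-s/(s-1)}$.
\end{proof}

\section{Sample Complexity Analysis}

The algorithm never has to estimate the continuous error. It uses $\cD$ only through squared losses, so ordinary uniform convergence is enough. We do not claim that the following bound is optimal.

\begin{corollary}\label{cor:sample}
In the setting of Theorem~\ref{thm:dim} with $\cB=\Baff$, an implementation of Algorithm~\ref{alg} by empirical risk minimization uses $\tilde O(qK\eps^{-6})$ examples and satisfies $\E\MC(f;\Baff)=O(\eps)$.
\end{corollary}

\begin{proof}
Force the algorithm to output a random candidate if it reaches round $T'=\lfloor2/\alpha\rfloor+1$. In each round, draw the tilts and then $\tilde O(qK/\alpha^2)$ fresh examples. Use their empirical loss in the oracle and in the acceptance test. By Theorem~\ref{thm:haussler}, with probability at least $1-\eps$, every round estimates the losses of $g$ and of all members of $\bigcup_j\cA[f_j]$ to within $\alpha/4$.

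On this event the oracle is $\alpha/2$-approximate, accepted updates gain at least $\alpha/2$, and rejected updates gain less than $3\alpha/2$. So the algorithm halts of its own accord by round $T'$, and Lemma~\ref{lem:binned} applies with $2\alpha$ in place of $\alpha+\tau$. The second claim of Lemma~\ref{lem:halt} holds with $T'$ in place of $T$, regardless of the estimates. The proof of Theorem~\ref{thm:general} therefore applies, and the failure event adds at most $\eps$.
\end{proof}

\appendix
\section{Standard Results Used in the Proofs}\label{app}

\begin{theorem}[Nets and uniform convergence \cite{haussler,ab}]\label{thm:haussler}
Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudodimension at most $d$, and let $\gamma\in(0,1)$. For every probability measure $\mu$, the class contains a $\gamma$-net in $L^1(\mu)$ of size at most $e(d+1)(2e/\gamma)^d$. On $n$ independent examples with labels in $[0,1]$, the probability that the empirical and population squared losses of some member differ by at least $\gamma$ is at most $4e(d+1)(32e/\gamma)^de^{-\gamma^2n/32}$.
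\end{theorem}

\begin{theorem}[Bernstein's inequality in $L^1$ \cite{zygmund}]
If $P(t)=\sum_{|n|\le N}a_ne^{2\pi int}$, then $\int_0^1|P'|\le2\pi N\int_0^1|P|$.
\end{theorem}

\begin{theorem}[Khintchine's and Hoeffding's inequalities \cite{szarek,ab}]
Let $\zeta$ be a vector of independent uniform signs and let $a\ne0$ be a real vector. Then $\E|\langle\zeta,a\rangle|\ge|a|/\sqrt2$, and $\Pr[\langle\zeta,a\rangle\ge t]\le e^{-t^2/(2|a|^2)}$ for all $t\ge0$.
\end{theorem}

\end{document}
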